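# Local Asymptotics of P-splines with General Degree, Knots and Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the central limit theorem for P-splines with an $m$th order difference penalty holds at interior points. The design may be irregular or random, and it is not binned. For $K$ equally spaced knots, any sequence of degrees $p$ and a bandwidth $h$ of optimal order, the usual limit holds if and only if $p+1=o(K^2h^2)$ and $K^{-(p+1)}=o(h^{2m})$. When $p$ grows like $K^2h^2$, a new equivalent kernel appears, with the same bias and a smaller variance. For fixed degree and unequally spaced knots, a necessary and sufficient condition on the knot positions is given. Sample quantiles need no more knots than equal spacing does, whereas knots drawn at random from the design add a second variance term.

## 1 Introduction

Consider observations
$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
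with $x_i\in[0,1]$, $\mathrm E\epsilon_i=0$ and $\mathrm{var}(\epsilon_i)=\sigma^2(x_i)$. Take knots
$$\kappa_{-p}\le\dots\le\kappa_0=0<\kappa_1<\dots<\kappa_K=1\le\dots\le\kappa_{K+p}.$$
They are *equally spaced* if $\kappa_j=j/K$ for all $j$. For $1\le k\le c=K+p$, let $B_k$ be the B-spline of degree $p$ supported on $[\kappa_{k-p-1},\kappa_k]$, and write $S_\theta=\sum_k\theta_kB_k$. The P-spline of Eilers and Marx (1996) is $\hat\mu=S_{\hat\theta}$, where $\hat\theta$ minimizes
$$\sum_{i=1}^n\{y_i-S_\theta(x_i)\}^2+\lambda^*\sum_{k=m+1}^c(\Delta^m\theta_k)^2,\qquad \Delta\theta_k=\theta_k-\theta_{k-1}.\tag{1.1}$$
If there are several minimizers, we take the one of least norm. The order $m\ge1$ is fixed, while $K$, $p$, $\lambda^*$, the knots and the design may depend on $n$. Put
$$\lambda=\lambda^*K/n,\qquad h=\lambda^{1/(2m)}/K,\qquad L=Kh,\qquad N=nh.$$
The number $h$ acts as a bandwidth. A window of length $h$ contains on the order of $L$ knots and $N$ observations.

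## 2 Review of Theoretical Study

Silverman (1984) showed that a smoothing spline behaves like a kernel estimator whose bandwidth depends on the design density, and Nychka (1995) bounded its weights exponentially. For P-splines, Li and Ruppert (2008) found the limit distribution when $p\le1$ and $m\le2$. They also noted that a smoothly transformed grid of design points can be mapped back to the grid. This corresponds to knots at quantiles and makes the bias depend on the design.

Xiao, Li, Apanasovich and Ruppert (2012) treated general fixed $p$ and $m$. Their main theorem assumes equally spaced knots and design points, an integer ratio $n/K$, and $K\sim Cn^\tau$ with $\tau>(m+1)/(4m+1)$. They handled irregular data by binning and left the unbinned estimator aside. Wang, Shen and Ruppert (2009, 2011) reached the same limit through Green's functions, with $\tau>(2m-1)/(4m+1)$ in the 2009 version.

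Claeskens, Krivobokova and Opsomer (2009) separated the small $K$ and large $K$ scenarios. Xiao (2019) studied global rates and local bias and variance for three kinds of penalized splines, and Huang and Su (2021) gave rates for general likelihoods. For a derivative penalty and equally spaced data, Schwarz and Krivobokova (2016) derived an equivalent kernel valid in both scenarios, and they stated its analogue for smoothly distributed data and knots. Its moments display bias terms of orders $h^{2m}$ and $K^{-(p+1)}$, and so anticipate the fixed degree case of (3.3) below. Li and Cao (2022) showed numerically that the penalty in (1.1) can perform badly with unequally spaced knots.

In all this work the degree is fixed. To our knowledge, it is also not known how regular the knots must be for the limit theorem to hold. We give a necessary and sufficient condition on $(K,p)$ and another on the knot positions. Both apply to irregular designs without binning. We also find the new limits that arise when the degree is too large or the knots are random.

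Section 3 states the results, and Section 4 develops the method. Section 5 contains the proofs for equally spaced knots and Section 6 those for general knots. Section 7 works out the case $m=2$, Section 8 is a discussion, and Section 9 collects the lemmas.

## 3 Main Results

Limits are taken as $n\to\infty$, and $C$ denotes a constant that does not depend on $n$. "Locally uniformly" means uniformly for $t$, or for $k/K$, in compact subsets of $(0,1)$. The normal distribution is written $\mathcal N$, and
$$Z_n(t)=n^{2m/(4m+1)}\{\hat\mu(t)-\mu(t)\}.$$

**Definition 3.1.** For $\rho>0$ and $s\ge0$, let
$$H_{\rho,s}(u)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\rho\cos(\omega u)}{\rho+\omega^{2m}e^{s\omega^2}}\,d\omega .$$

The kernel $H_{1,0}$ is the kernel $H_m$ of Xiao *et al.* (2012). Put $I_m=\int H_{1,0}^2$, so that $\int H_{\rho,0}^2=\rho^{1/(2m)}I_m$.

**Definition 3.2.** Let $f$ be a probability density on $[0,1]$ that is continuous and positive on $(0,1)$. Distribution functions $F_n$ on $[0,1]$ have *local density* $f$ if, for every $a>0$, $\{F_n(t+ah)-F_n(t)\}/h\to af(t)$ locally uniformly.

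**Proposition 3.1.** *Suppose that:*

1. *$\mu$ has $2m$ continuous derivatives on $[0,1]$.*
2. *$\sigma^2$ is continuous on $[0,1]$.*
3. *The $\epsilon_i$ are independent, and their squares are uniformly integrable over $i$ and $n$.*
4. *The empirical distribution function $F_n$ of the design has a local density $f$.*
5. *$h\sim h_0n^{-1/(4m+1)}$ for some $h_0>0$.*

*Let the knots be equally spaced, with $L\to\infty$ and $p/(12L^2)\to s\in[0,\infty)$. For $x\in(0,1)$ put $\mu^*(x)=\{nhf(x)\}^{-1}\sum_iy_iH_{f(x),s}\{(x_i-x)/h\}$. Then*
$$\mathrm{var}\{\hat\mu(x)-\mu^*(x)\}=o\{(nh)^{-1}\},$$
$$\mathrm E\hat\mu(x)-\mu(x)=(-1)^{m+1}h^{2m}\frac{\mu^{(2m)}(x)}{f(x)}+o(h^{2m})+O\{K^{-(p+1)}\}.\tag{3.1}$$

Condition 4 does not involve $K$, so $K$ may exceed $n$. It holds if $\sup|F_n-F|=o(h)$, where $F'=f$. It therefore holds almost surely for a random sample from $f$. For random designs, Condition 3 is understood conditionally on the design.

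**Theorem 3.1.** *Under the assumptions of Proposition 3.1, suppose also that $K^{-(p+1)}=o(h^{2m})$. Then for every $x\in(0,1)$,*
$$Z_n(x)\Rightarrow\mathcal N\{\tilde\mu(x),V_s(x)\},\tag{3.2}$$
*where*
$$\tilde\mu(x)=(-1)^{m+1}h_0^{2m}\frac{\mu^{(2m)}(x)}{f(x)},\qquad V_s(x)=\frac{\sigma^2(x)}{h_0f(x)}\int H_{f(x),s}^2(u)\,du.$$

**Remark 3.1.** The bias does not depend on $s$. By Plancherel's identity, $V_s(x)$ is strictly decreasing in $s$ when $\sigma(x)>0$. So the degree does affect the limit once it is of order $L^2=\lambda^{1/m}$.

**Theorem 3.2.** *Assume Conditions 4 and 5. Let the knots be equally spaced, and let $K\ge1$ and $p\ge0$ be arbitrary sequences. The limit $Z_n(x)\Rightarrow\mathcal N\{\tilde\mu(x),V_0(x)\}$ holds for all $x\in(0,1)$ and all models satisfying Conditions 1–3 if and only if*
$$p+1=o(K^2h^2)\qquad\text{and}\qquad K^{-(p+1)}=o(h^{2m}).\tag{3.3}$$

**Remark 3.2.** For fixed $p$, (3.3) says that $K/n^{\tau_0}\to\infty$, where
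$$\tau_0=\frac{\max\{1,\,2m/(p+1)\}}{4m+1}.$$
For every $p\ge1$ we have $\tau_0<(m+1)/(4m+1)$. Taking $f=1$ thus recovers Theorem 3.1 of Xiao *et al.* (2012) with fewer knots. That theorem should be read with $p\ge1$, and with the factor $1/h_0$ in the variance that its proof gives.

For general knots let $G_n(t)=K^{-1}\#\{1\le j\le K:\kappa_j\le t\}$. Write $\Delta_l\theta_k=\theta_k-\theta_{k-l}$.

**Theorem 3.3.** *Assume Conditions 4 and 5, and fix $p\ge1$. Suppose $G_n$ has a local density $g\in C^{2m-1}(0,1)$, with distribution function $G$. Put $Q=G^{-1}$, $\rho=f/g$ and*
$$b(x)=(-1)^{m+1}(\mu\circ Q)^{(2m)}\{G(x)\}/\rho(x).$$
*The limit*
$$Z_n(t_n)\Rightarrow\mathcal N\left\{h_0^{2m}b(x),\ h_0^{-1}I_m\sigma^2(x)\rho(x)^{-1+1/(2m)}\right\}\tag{3.4}$$
*holds for all sequences $t_n\to x\in(0,1)$ and all models satisfying Conditions 1–3 if and only if, locally uniformly,*
$$(\kappa_k-\kappa_{k-1})^{p+1}=o(h^{2m})\tag{3.5}$$
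*and, for $r=1,\dots,p$,*
$$\max_{1\le l_1,\dots,l_{2m}\le L}\Big|\Delta_{l_1}\cdots\Delta_{l_{2m}}\Big\{\frac1p\sum_{j=1}^p\kappa_{k-j}^r-Q(k/K)^r\Big\}\Big|=o(h^{2m}).\tag{3.6}$$

The last theorem compares two rules that give the same limiting knot density.

**Theorem 3.4.** *Let $x_1,x_2,\dots$ be independent with a density $f$ that is positive and $C^{2m-1}$ on $(0,1)$. Assume Conditions 1–3 and 5, fix $p\ge1$, and let $K\le n$. Define $b$ as above with $g=f$.*

*(a) Let $\kappa_j$ be the $\lceil nj/K\rceil$th order statistic of the design, $1\le j<K$. If (3.3) holds, then so does (3.4), with $\rho=1$.*

*(b) Let $\kappa_1,\dots,\kappa_{K-1}$ be the ordered values of $x_1,\dots,x_{K-1}$, and let $L/\log^2n\to\infty$. If $x\in(0,1)$ and $\sigma(x)\mu'(x)\ne0$, then, unconditionally,*
$$\left[I_m\left\{\frac{\sigma^2(x)}{nh}+\frac{\mu'(x)^2}{f(x)^2}\,\frac hK\right\}\right]^{-1/2}\{\hat\mu(x)-\mu(x)-h^{2m}b(x)\}\Rightarrow\mathcal N(0,1).$$

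**Remark 3.3.** The second variance term in (b) is negligible exactly when $K/n^{(4m-1)/(4m+1)}\to\infty$. If this ratio tends to zero, the rate $n^{-2m/(4m+1)}$ is lost.

## 4 Preliminary Derivation

We bound the weights of $\hat\mu$ by an energy estimate and identify their limit by compactness. The bias is then read from the normal equations. It cannot be read from $\mu^*$, whose own bias may be much larger than $h^{2m}$ under Condition 4.

Assume Conditions 1–5, and fix $t_n\to x\in(0,1)$. Two settings are treated together.

*Setting I* is that of Proposition 3.1. Let $\xi_k=\{k-(p+1)/2\}/K$ be the center of $B_k$, and put
$$v_k=\frac{\xi_k-t_n}h,\quad z(t)=\frac{t-t_n}h,\quad\rho=f(x),\quad\delta=\frac{\min(x,1-x)}5.$$

*Setting II* has $p$ fixed and $G_n$ with local density $g$. Put $s=0$ and
$$v_k=\frac{k/K-G_n(t_n)}h,\quad z(t)=\frac{G_n(t)-G_n(t_n)}h,\quad\rho=\frac{f(x)}{g(x)},\quad\delta=\frac{\min\{G(x),1-G(x)\}}5.$$

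In both settings $v_k-v_{k-1}=1/L$, $z(t_n)=0$ and $|z|\le1/h$. Let $R=\delta/h$, $z_i=z(x_i)$ and $\phi_s=\mathcal N(0,s)$. Let $\nu_n$ put mass $1/N$ at each $z_i$, so that its total mass is $1/h$. We use only the following properties, valid for large $n$.

**(A)** $L\to\infty$, $v_1\le-4R$, $v_c\ge4R$, and $|t-t_n|\le Ch\{1+|z(t)|\}$ on $[0,1]$.

**(B)** $\sum_kB_k(t)e^{|v_k-z(t)|}\le C$ on $[0,1]$. The distribution with mass $B_k(t)$ at $v_k-z(t)$ converges weakly to $\phi_s$, uniformly in $t$.

**(C)** $C^{-1}\le\nu_n([a,a+1))\le C$ for $|a|\le4R$, and $\nu_n(J)\to\rho|J|$ for each bounded interval $J$.

In Setting I, (A) is clear and (C) follows from Condition 4. By Lemma 9.2(a), the distribution in (B) is that of a variable within $1/(2L)$ of $L^{-1}\sum_{j=1}^pU_j$, where the $U_j$ are independent and uniform on $[-1/2,1/2]$. So (B) follows from $\mathrm Ee^{aU_j}\le e^{a^2/24}$ and the central limit theorem.

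In Setting II, Definition 3.2 with small $a$ shows that $L\to\infty$ and that the knot spacings are $o(h)$ locally uniformly. Summing increments shows that $G_n\to G$ uniformly. Near $x$, each step of length $h$ raises $z$ by at least a positive constant. Since $z$ is monotone, (A) follows. If $B_k(t)\ne0$ then $|v_k-z(t)|\le(p+1)/L$, which gives (B). Finally, for $|a|\le4R$ and fixed $a'>0$, the set $\{t:a\le z(t)<a+a'\}$ is an interval of length $a'h/g(t')+o(h)$, where $t'$ is its left end. This is uniform in $a$, so Condition 4 gives (C).

Write $\nabla=L\Delta$ and
$$\mathcal A(\theta,\eta)=\frac1N\sum_iS_\theta(x_i)S_\eta(x_i)+\frac1L\sum_{k>m}\nabla^m\theta_k\nabla^m\eta_k .$$
Because $\lambda^*/N=L^{2m-1}$, the normal equations for (1.1) are
$$\mathcal A(\hat\theta,\eta)=N^{-1}\sum_iy_iS_\eta(x_i)\quad\text{for all }\eta.\tag{4.1}$$
Define the local energy
$$\mathcal E_a(\theta)=\frac1N\sum_ie^{-|z_i-a|/2}S_\theta(x_i)^2+\frac1L\sum_{k>m}e^{-|v_k-a|/2}(\nabla^m\theta_k)^2\le\mathcal A(\theta,\theta).$$
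Lemma 9.3 shows that
$$|\nabla^r\theta_k|\le Ce^{|v_k-a|/4}\mathcal E_a(\theta)^{1/2},\qquad|a|\le3R,\quad0\le r<m,\quad r<k\le c.\tag{4.2}$$
In particular $\mathcal A$ is positive definite. Define $\gamma$ and the weights $w_i$ by
$$\mathcal A(\gamma,\eta)=S_\eta(t_n)\ \text{ for all }\eta,\qquad w_i=S_\gamma(x_i).\tag{4.3}$$
By (4.1), $\hat\mu(t_n)=N^{-1}\sum_iw_iy_i$.

### 4.1 Derivation of the decay of $w_i$

**Proposition 4.1.** *There is $\beta>0$ such that, for large $n$,*
$$N^{-1}\sum_ie^{\beta|z_i|}(|w_i|+w_i^2)\le C,\qquad|\gamma_k|\le Ce^{-\beta|v_k|}\ \text{ if }|v_k|\le3R.$$
*Also $\mathcal A(\gamma,\gamma)\le C$, and $|\gamma_k|\le Ce^{|v_k|/4}$ for all $k$.*

*Proof of Proposition 4.1:* We conjugate by an exponential weight, a device of Combes and Thomas (1973). Fix a smooth $\Psi$ with $0\le\Psi'\le1$, $\Psi(y)=y$ for $y\le1/2$, and $\Psi$ constant for $y\ge1$. Put $\psi(v)=R\Psi(\sqrt{1+v^2}/R)$. Then $\psi$ is 1-Lipschitz and takes a single value on $\{|v|\ge R\}$. Its derivatives of orders $1,\dots,m$ are bounded uniformly in $n$, and
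$$\min(|v|,R/2)\le\psi(v)\le1+|v|.$$
For $|\alpha|\le1/8$ let $\theta^\alpha_k=e^{\alpha\psi(v_k)}\theta_k$. Let $\mathcal T_\alpha\theta$ be the Euclidean vector with coordinates
$$N^{-1/2}e^{-\alpha\psi(z_i)}S_{\theta^\alpha}(x_i)\quad(1\le i\le n),\qquad L^{-1/2}e^{-\alpha\psi(v_k)}\nabla^m\theta^\alpha_k\quad(m<k\le c).$$
Thus $\langle\mathcal T_{-\alpha}\theta,\mathcal T_\alpha\theta\rangle=\mathcal A(\theta^{-\alpha},\theta^\alpha)$. We claim that
$$\|\mathcal T_\alpha\theta-\mathcal T_0\theta\|\le C|\alpha|\,\|\mathcal T_0\theta\|.\tag{4.4}$$

For the penalty coordinates, the discrete Leibniz rule gives
$$e^{-\alpha\psi(v_k)}\nabla^m\theta^\alpha_k-\nabla^m\theta_k=\sum_{j=1}^m\binom mj e^{-\alpha\psi(v_k)}\{\nabla^je^{\alpha\psi(v_k)}\}\nabla^{m-j}\theta_{k-j}.$$
This vanishes if $|v_k|>2R$. Otherwise, by (4.2), its modulus is at most $C|\alpha|\mathcal E_{v_k}(\theta)^{1/2}$.

For the data coordinates,
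$$e^{-\alpha\psi(z_i)}S_{\theta^\alpha}(x_i)-S_\theta(x_i)=\sum_kB_k(x_i)\big[e^{\alpha\{\psi(v_k)-\psi(z_i)\}}-1\big]\theta_k,$$
and the bracket is bounded by $C|\alpha|e^{|v_k-z_i|/4}$. If $|z_i|\le2R$, then (4.2) and (B) bound the sum by $C|\alpha|\mathcal E_{z_i}(\theta)^{1/2}$. If $|z_i|>2R$, only terms with $|v_k|<R$ remain. For these, $|v_k-z_i|>R$ and $|\theta_k|\le C\|\mathcal T_0\theta\|$, so (B) bounds the sum by $C|\alpha|e^{-3R/4}\|\mathcal T_0\theta\|$.

By (C),
$$N^{-1}\sum_{|z_i|\le2R}\mathcal E_{z_i}(\theta)+L^{-1}\sum_k\mathcal E_{v_k}(\theta)\le C\|\mathcal T_0\theta\|^2.$$
Since also $h^{-1}e^{-3R/2}\to0$, (4.4) follows.

Now fix $\alpha\in(0,1/8]$ so small that $C\alpha\le1/5$ in (4.4), and take $\theta=\gamma^\alpha$. Then
$$\tfrac12\|\mathcal T_0\theta\|^2\le\langle\mathcal T_{-\alpha}\theta,\mathcal T_\alpha\theta\rangle=\mathcal A(\gamma,\theta^\alpha)=S_{\theta^\alpha}(t_n)\le C\|\mathcal T_0\theta\|,$$
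where the last step uses (B) and (4.2) with $a=0$. Hence $\|\mathcal T_0\theta\|$ and $\|\mathcal T_{-\alpha}\theta\|$ are bounded.

The first bound and (4.2) give $|\gamma_k|\le Ce^{-\alpha\psi(v_k)}$ for $|v_k|\le3R$. The second gives $N^{-1}\sum_ie^{2\alpha\psi(z_i)}w_i^2\le C$ and $\mathcal A(\gamma,\gamma)\le C$. Then $|\gamma_k|\le Ce^{|v_k|/4}$ by (4.2). Note that $\psi(v)\ge\delta|v|/2$ for $|v|\le1/h$, and take $\beta=\alpha\delta/4$. By (C),
$$N^{-1}\sum_ie^{-\beta|z_i|}\le C+h^{-1}e^{-4\beta R}\le C.\tag{4.5}$$
The bound involving $|w_i|$ now follows from the Cauchy–Schwarz inequality. ∎

### 4.2 Derivation of the equivalent kernel

**Proposition 4.2.** *Let $H=H_{\rho,s}$. Then $|H(u)|\le Ce^{-\beta|u|}$, and $w_i=H(z_i)/\rho+o(1)$ uniformly for bounded $z_i$. There is a continuous $\Gamma$ with $\int\Gamma=1/\rho$ such that $\gamma_k=\Gamma(v_k)+o(1)$ uniformly for bounded $v_k$. Moreover,*
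$$\sqrt N\{\hat\mu(t_n)-\mathrm E\hat\mu(t_n)\}\Rightarrow\mathcal N\Big\{0,\ \frac{\sigma^2(x)}\rho\int H^2\Big\}.\tag{4.6}$$

*Proof of Proposition 4.2:* Interpolate the points $(v_k,\gamma_k)$ linearly. On bounded sets the resulting functions are uniformly bounded and equicontinuous. For $m\ge2$ this follows from (4.2). For $m=1$ use $|\gamma_k-\gamma_l|^2\le|v_k-v_l|\mathcal A(\gamma,\gamma)$.

Let $\Gamma$ be the limit along a subsequence. Then $|\Gamma(v)|\le Ce^{-\beta|v|}$. The bound $|\gamma_k|\le Ce^{|v_k|/4}$ and (B) give
$$S_\gamma(t)=(\phi_s*\Gamma)\{z(t)\}+o(1)\quad\text{uniformly for bounded }z(t).$$
Take $\eta_k=\eta(v_k)$ in (4.3), where $\eta$ is smooth with compact support. The function $S_\eta$ is bounded and has the same kind of expansion. Sum the penalty term by parts, and use Proposition 4.1 for the tails of the data term. In the limit,
$$\rho\int(\phi_s*\Gamma)(\phi_s*\eta)+(-1)^m\int\Gamma\eta^{(2m)}=\int\eta\,d\phi_s .$$
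So the Fourier transform of $\Gamma$ satisfies
$$(\rho e^{-s\omega^2}+\omega^{2m})\hat\Gamma(\omega)=e^{-s\omega^2/2}.$$
This determines $\Gamma$, and therefore the whole sequence converges. It also shows that $\int\Gamma=1/\rho$ and $\rho\,\phi_s*\Gamma=H$, which gives the bound on $H$.

The left side of (4.6) is $N^{-1/2}\sum_iw_i\epsilon_i$. The terms with $|z_i|>A$ have total variance at most $Ce^{-\beta A}$. The other $O(N)$ terms have bounded $w_i$, so Condition 3 gives Lindeberg's condition. By (A) and (C), their total variance tends to $\sigma^2(x)\rho^{-1}\int_{-A}^AH^2$. Letting $A\to\infty$ proves (4.6). ∎

### 4.3 Derivation of the bias

For a function $D$ on $[0,1]$ let
$$\mathcal B(D)=N^{-1}\sum_iw_iD(x_i)-D(t_n).$$
The bias of $\hat\mu(t_n)$ is $\mathcal B(\mu)$. Let $T_n$ be the Taylor polynomial of $\mu$ of degree $2m$ at $t_n$.

**Proposition 4.3.** *(a) If $|D_n(t)|\le C\{1+|z(t)|\}^d$ for a fixed $d$, then $\mathcal B(D_n)=O(1)$. If also $D_n(t)\to0$ uniformly for bounded $z(t)$, then $\mathcal B(D_n)\to0$. In particular, $\mathcal B(\mu-T_n)=o(h^{2m})$.*

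*(b) Suppose that $\theta_k=0$ for $|v_k|>2R$, that $K^{2m}\Delta^{2m}\theta_k$ is bounded, and that it tends to $\ell$ uniformly for bounded $v_k$. Then*
$$\mathcal B(S_\theta)=(-1)^{m+1}h^{2m}\ell/\rho+o(h^{2m}).$$

*Proof of Proposition 4.3:* The first two claims of (a) follow from Proposition 4.1. By (A), they apply to $D_n=h^{-2m}(\mu-T_n)$. For (b), (4.3) and summation by parts give the exact identity
$$\mathcal B(S_\theta)=-\frac1L\sum_k\nabla^m\gamma_k\nabla^m\theta_k=(-1)^{m+1}h^{2m}\,\frac1L\sum_k\gamma_k\,K^{2m}\Delta^{2m}\theta_{k+m}.$$
By Propositions 4.1 and 4.2 and dominated convergence, the last Riemann sum tends to $\ell\int\Gamma=\ell/\rho$. ∎

From now on, $\chi$ is a fixed smooth function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

## 5 Derivation of Asymptotics

The knots are equally spaced throughout this section.

### 5.1 The Case $L\to\infty$ and $p=O(L^2)$

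*Proof of Proposition 3.1:* Use Setting I with $t_n=x$. Propositions 4.1 and 4.2, together with (4.5), give
$$N^{-1}\sum_i\{w_i-H(z_i)/\rho\}^2\to0.$$
This proves the statement on the variance.

Let $Y=K^{-1}\sum_{j=0}^pU_j$. Each moment of $Y$ is bounded, because $(p+1)/K^2=O(h^2)$. On polynomials of degree at most $2m$, the map $q\mapsto\mathrm Eq(\cdot+Y)$ is triangular with unit diagonal. Hence there is such a polynomial $q_n$, with bounded coefficients, for which
$$\mathrm Eq_n(t+Y)=T_n(t),\qquad q_n^{(2m)}=\mu^{(2m)}(x).$$
The vector $\theta_k=\chi\{(\xi_k-x)/\delta\}q_n(\xi_k)$ satisfies Proposition 4.3(b) with $\ell=\mu^{(2m)}(x)$. Now write
$$T_n-S_\theta=\Big\{T_n-\sum_kq_n(\xi_k)B_k\Big\}+\sum_k\{q_n(\xi_k)-\theta_k\}B_k.$$

If $p\ge2m$, the first term is zero by Lemma 9.2(b). If $p<2m$, apply that lemma to the degree $p$ Taylor polynomial of $q_n$ at $t$. Only points within $(p+1)/(2K)$ of $t$ are involved, so the first term is $O\{K^{-(p+1)}\}$ uniformly.

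In the second term, $q_n(\xi_k)-\theta_k$ vanishes unless $|\xi_k-x|\ge\delta$. It is therefore bounded by $C|hv_k|^{2m+1}$. By (B), the second term is bounded by $Ch^{2m+1}\{1+|z(t)|\}^{2m+1}$. Proposition 4.3 now gives (3.1). ∎

*Proof of Theorem 3.1:* Combine (3.1), (4.6) and Condition 5. ∎

### 5.2 The Remaining Cases

*Proof of Theorem 3.2:* Condition (3.3) implies $L\to\infty$ and $s=0$, so it is sufficient by Theorem 3.1.

For necessity, take standard normal errors. Then $Z_n(t)$ is normal, and the assumed limit forces its mean and variance to converge pointwise to the continuous functions $\tilde\mu$ and $V_0$. Suppose that (3.3) fails. Along a subsequence, either $(p+1)/L^2$ or $K^{-(p+1)}h^{-2m}$ is bounded away from zero. We pass to further subsequences freely.

*Case 1: $p<2m$ is constant.* Since $K^{-(p+1)}h^{-2m}\ge L^{-2m}$, either alternative gives $h^{-2m}\ge c_0K^{p+1}$ for some $c_0>0$. Take $\mu(t)=t^{p+1}$. On each knot interval, $h^{-2m}(\mathrm E\hat\mu-\mu)$ is a polynomial of degree $p+1$ with leading coefficient $-h^{-2m}$. This contradicts Lemma 9.4.

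In the other cases $p\ge2m$. Then $K^{-(p+1)}h^{-2m}\le L^{-2m}$, so $(p+1)/L^2$ is bounded away from zero under either alternative. The form $\mathcal A$ is positive definite for large $n$. Indeed, by Lemma 9.2(c), $\mathcal A(\theta,\theta)=0$ makes $S_\theta$ a polynomial of degree less than $m$ that vanishes on the design.

*Case 2: $(p+1)/L^2$ is bounded and $L\to\infty$.* We may assume $p/(12L^2)\to s>0$. By (4.6), the limiting variance is $V_s(x)<V_0(x)$, a contradiction.

*Case 3: $(p+1)/L^2\to\infty$.* Define $\gamma$ by (4.3) with $t_n=x$, and put $\theta=\gamma/\mathcal A(\gamma,\gamma)^{1/2}$. Then $\mathcal A(\theta,\theta)=1$ and
$$N\,\mathrm{var}\,\hat\mu(x)\le\mathcal A(\gamma,\gamma)=S_\theta(x)^2.$$
By Lemma 9.2(c) and Jensen's inequality,
$$\sup_t|h^mS_\theta^{(m)}(t)|^2\le C(p+1)^{-1/2}\sum_k(\nabla^m\theta_k)^2\le CL(p+1)^{-1/2}\to0.$$
Fix $A>0$. Uniformly on $[-A,A]$, we thus have $S_\theta(x+hu)=P_n(u)+o(1)$, where $P_n$ is a polynomial of degree less than $m$. By Condition 4, the empirical Gram matrix of $1,u,\dots,u^{m-1}$ on this interval, with weights $1/N$, converges to $f(x)$ times the Lebesgue one. Since $N^{-1}\sum_iS_\theta(x_i)^2\le1$, we get $f(x)\int_{-A}^AP_n^2\le1+o(1)$.

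By scaling, $P_n(0)^2\le CA^{-1}\int_{-A}^AP_n^2$, with $C$ depending only on $m$. As $A$ is arbitrary, $N\,\mathrm{var}\,\hat\mu(x)\to0$, a contradiction.

*Case 4: $(p+1)/L^2$ and $L$ are both bounded.* We may assume that $p$ is constant and $L\to L_0\in(0,\infty)$. Take a knot interval $[j/K,(j+1)/K)$ that meets $[1/3,2/3]$, and put $k=j+p+1$. On this interval $N\,\mathrm{var}\,\hat\mu(t)$ is a polynomial of degree at most $2p$. By Lemma 9.2(c), its coefficient of $t^{2p}$ is
$$K^{2p}W/(p!)^2,\qquad W=N\,\mathrm{var}(\Delta^p\hat\theta_k).$$
Let $\gamma'$ satisfy $\mathcal A(\gamma',\eta)=\Delta^p\eta_k$ for all $\eta$. By (4.1), $W=N^{-1}\sum_iS_{\gamma'}(x_i)^2$. Taking $\eta$ to be the $k$th unit vector gives
$$1\le C\max_{|l-k|\le p}|\gamma'_l|.$$
Consider any knot interval within $2p+1$ steps of the given one. By Condition 4, the empirical Gram matrix of its $p+1$ active B-splines is $f(j/K)/L_0$ times a fixed positive definite matrix, plus $o(1)$ uniformly in $j$. Hence $\max_{|l-k|\le p}|\gamma'_l|^2\le CW$. So $W$ is bounded away from zero, which contradicts Lemma 9.4 with $d=2p$. ∎

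## 6 Irregularly Spaced Knots

We work in Setting II. Say that an array $\theta=(\theta_{n,k})$ *follows* $\varphi\in C^{2m}(0,1)$ if $d_k=\theta_k-\varphi(k/K)$ satisfies, locally uniformly,
$$d_k=o(1),\qquad\max_{1\le l_1,\dots,l_{2m}\le L}|\Delta_{l_1}\cdots\Delta_{l_{2m}}d_k|=o(h^{2m}).$$
Write $\boldsymbol\kappa_k=(\kappa_{k-p},\dots,\kappa_{k-1})$. Since $\kappa_k=Q(k/K)+o(1)$, condition (3.6) says that the mean of the $r$th powers of the entries of $\boldsymbol\kappa_k$ follows $Q^r$, for $r\le p$. These means generate the symmetric polynomials in $p$ variables. By Lemma 9.5(b), (3.6) is therefore equivalent to the statement
$$\Lambda(\boldsymbol\kappa_k)\text{ follows }\Lambda(Q,\dots,Q)\text{ for every symmetric polynomial }\Lambda.\tag{6.1}$$
For the same reason, it suffices to check (6.1) for $\Lambda=\bar e_1,\dots,\bar e_p$. Here $\bar e_r$ is the $r$th elementary symmetric polynomial divided by $\binom pr$.

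*Proof of Theorem 3.3, sufficiency:* We use the quasi-interpolant of de Boor and Fix (1973). For a fixed polynomial $T$ and a vector $\mathbf u\in\mathbb R^p$ with mean $\bar u$, let
$$\Lambda_T(\mathbf u)=\sum_{r=0}^p\frac{T^{(r)}(\bar u)}{r!}\,\bar e_r(u_1-\bar u,\dots,u_p-\bar u).$$
This is a symmetric polynomial, and $\Lambda_T(u,\dots,u)=T(u)$. If $\deg T\le p$, then $\sum_k\Lambda_T(\boldsymbol\kappa_k)B_k=T$ by Lemma 9.1(a). For general $T$ and $t\in[\kappa_j,\kappa_{j+1})$, subtract the degree $p$ Taylor polynomial of $T$ at $t$. With (3.5), this gives
$$\sum_k\Lambda_T(\boldsymbol\kappa_k)B_k(t)-T(t)=O\{(\kappa_{j+p}-\kappa_{j+1-p})^{p+1}\}=o(h^{2m})$$
locally uniformly.

By (6.1) and Lemma 9.5(a), $\Lambda_T(\boldsymbol\kappa_k)=\theta'_k+o(h^{2m})$, where
$$K^j\Delta^j\theta'_k=(T\circ Q)^{(j)}(k/K)+o(1),\qquad0\le j\le2m.$$
Put $\theta_k=\chi(v_k/R)\theta'_k$. By the Leibniz rule, Proposition 4.3(b) applies with $\ell=(T\circ Q)^{(2m)}\{G(x)\}$. The difference $T-S_\theta$ is uniformly $o(h^{2m})$ where $|z|\le R/2$. Elsewhere it is bounded, and hence $O(|hz|^{2m+1})$. Proposition 4.3 gives
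$$\mathcal B(T)=(-1)^{m+1}h^{2m}(T\circ Q)^{(2m)}\{G(x)\}/\rho(x)+o(h^{2m}).$$

Apply this to $1,t,\dots,t^{2m}$. The coefficients of $T_n$ converge to those of the Taylor polynomial of $\mu$ at $x$. By linearity, the chain rule and Proposition 4.3(a), $\mathcal B(\mu)=h^{2m}b(x)+o(h^{2m})$. Together with (4.6), this proves (3.4). ∎

*Proof of Theorem 3.3, necessity:* The limit (4.6) holds without (3.5) and (3.6). So (3.4), for all $t_n\to x$, implies
$$\mathrm E\hat\mu-\mu=h^{2m}\{b+o(1)\}\quad\text{locally uniformly}.\tag{6.2}$$

First take $\mu(t)=t^{p+1}$. On $[\kappa_{k-1},\kappa_k]$, the function $\mu-\mathrm E\hat\mu$ is a monic polynomial of degree $p+1$. Its oscillation there is at least a positive constant times $(\kappa_k-\kappa_{k-1})^{p+1}$. By (6.2) and the continuity of $b$, the oscillation is $o(h^{2m})$. This proves (3.5).

Next take $\mu(t)=t^r$ with $1\le r\le p$. Let $\varphi=Q^r$ and $\bar\theta=\mathrm E\hat\theta$. Apply Lemma 9.1 to the spline $\mathrm E\hat\mu-\mu-h^{2m}b(\kappa_k)$. By (6.2),
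$$\bar\theta_k-\bar e_r(\boldsymbol\kappa_k)=h^{2m}\{b(\kappa_k)+o(1)\}.\tag{6.3}$$
For $1\le l\le L$, let $\eta$ be the indicator vector of $\{k-m-l+1,\dots,k-m\}$. Taking expectations in (4.1) and summing by parts, we get
$$(-1)^mL^{2m-1}\Delta_l\Delta^{2m-1}\bar\theta_k=-N^{-1}\sum_i(\mathrm E\hat\mu-\mu)(x_i)S_\eta(x_i).$$
The function $S_\eta$ takes values in $[0,1]$. Except on at most $2p$ knot intervals, it is the indicator of $l$ consecutive knot intervals. As in the proof of (C),
$$N^{-1}\sum_iS_\eta(x_i)=\rho(\kappa_k)\,l/L+o(1),$$
uniformly in $l$ and locally uniformly in $k/K$. With (6.2), this yields
$$\Delta_l\Delta^{2m-1}\bar\theta_k=K^{-2m}\{l\,\varphi^{(2m)}(k/K)+o(L)\}.$$
The array $\varphi(k/K)$ has the same expansion. Also, $\Delta_{l_1}\cdots\Delta_{l_{2m}}$ is a sum of at most $L^{2m-1}$ shifts of $\Delta_{l_1}\Delta^{2m-1}$. Hence the mixed differences of $\bar\theta_k-\varphi(k/K)$ are $o(h^{2m})$. By the continuity of $b$, so are those of the right side of (6.3). Thus $\bar e_r(\boldsymbol\kappa_k)$ follows $Q^r$, which proves (3.6). ∎

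*Proof of Theorem 3.4:* (a) Almost surely,
$$\max_j|F(\kappa_j)-j/K|\le\sup|F_n-F|+1/n=O(\sqrt{\log n/n})=o(h^{2m}).$$
Since $L\to\infty$, it follows that $G_n$ has local density $f$. Also $\kappa_k=Q(k/K)+o(h^{2m})$ locally uniformly. So (3.5) follows from (3.3), and (3.6) follows from Lemma 9.5. Theorem 3.3 applies to almost every design sequence.

(b) We first check that $G_n$ almost surely has local density $f$. Fix $\varepsilon>0$ and cover a compact subset of $(0,1)$ by $O(1/h)$ consecutive intervals of length $\varepsilon h$. By Bernstein's inequality, the knot count of any one of them has relative error above $\varepsilon$ with probability at most $2e^{-c_0L}$, where $c_0>0$ does not depend on $n$. Since $L/\log n\to\infty$, the Borel–Cantelli lemma gives the claim. Thus Section 4 applies almost surely, with $t_n=x$, $\rho=1$ and $H=H_{1,0}$.

Put $u_0=F(x)$, $\varphi=\mu\circ Q$ and $\theta_k=\chi(v_k/R)\varphi(u_0+hv_k)$. Proposition 4.3(b) gives $\mathcal B(S_\theta)=h^{2m}b(x)+o(h^{2m})$. To study $\mu-S_\theta$, let
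$$\tau_n=\sqrt{h/K},\qquad\zeta(t)=\frac{F(t)-u_0}h,\qquad W_n\{\zeta(t)\}=\frac{h\{\zeta(t)-z(t)\}}{\tau_n},$$
and set $W_n=0$ outside the range of $\zeta$.

Apply Lemma 9.6 to $F(x_1),\dots,F(x_{K-1})$, and write the Brownian bridge as a Brownian motion minus a linear term. On the range of $\zeta$, a version of $W_n(u)$ then differs from a two-sided standard Brownian motion $W(u)$ by
$$O_P(\log K/\sqrt L)+O_P(\sqrt h)\,|u|,$$
uniformly in $u$. Three facts follow:

- $\sup_u|W_n(u)|/(1+|u|)=O_P(1)$;
- $W_n$ is asymptotically equicontinuous on bounded sets;
- $\int HW_n\Rightarrow\int HW$.

Since $\tau_n/h=L^{-1/2}$, the first fact also gives $|z-\zeta|\le o_P(1)(1+|\zeta|)$ uniformly.

Where $|z(t)|\le R/2$, we have
$$\mu(t)-S_\theta(t)=\varphi\{u_0+h\zeta(t)\}-\varphi\{u_0+hz(t)\}+O(1/K),$$
and $1/K=o(\tau_n)$. On this set $(\mu-S_\theta)/\tau_n$ is therefore bounded by $O_P(1)(1+|z|)$. Uniformly for bounded $z$, it equals $\varphi'(u_0)W_n(z)+o_P(1)$. The design points with $|z_i|>R/2$ contribute $O(e^{-\beta R/2})=o(\tau_n)$ to $\mathcal B(\mu-S_\theta)$.

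Now truncate to $|z_i|\le A$ by Proposition 4.1, and approximate $W_n$ on $[-A,A]$ by step functions on a fixed fine grid. Proposition 4.2, (C) and $W_n(0)=0$ give
$$\mathcal B(\mu)=h^{2m}b(x)+\tau_n\varphi'(u_0)\int HW_n+o_P(h^{2m}+\tau_n),\qquad\varphi'(u_0)=\frac{\mu'(x)}{f(x)}.$$
The variable $\int HW$ is centered normal. By Plancherel's identity and the substitution $\omega\mapsto1/\omega$, its variance is
$$2\int_0^\infty\Big(\int_u^\infty H\Big)^2du=\frac1{2\pi}\int\frac{\omega^{4m-2}}{(1+\omega^{2m})^2}\,d\omega=I_m.$$
Finally, (4.6) holds conditionally on almost every design, while $\int HW_n$ is a function of the design. The two terms therefore converge jointly to independent normal variables. As $h^{2m}=O(N^{-1/2})$, the result follows. ∎

## 7 An Example

Take $m=2$, so that $h$ has order $n^{-1/9}$ and $I_2=3/(8\sqrt2)$. With equally spaced knots and data, Xiao *et al.* (2012) require $K\sim Cn^\tau$ with $\tau>1/3$. For cubic splines, the theorems of Section 3 give the following requirements for the usual limit, each under the assumptions of the theorem cited.

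| Knots | Requirement | Theorem |
|---|---|---|
| Equally spaced | $K/n^{1/9}\to\infty$, necessary and sufficient | 3.2 |
| Sample quantiles | $K/n^{1/9}\to\infty$, sufficient | 3.4(a) |
| Equally spaced, with the middle knot moved by $1/(2K)$ | $K/n^{4/9}\to\infty$, necessary and sufficient | 3.3 |
| Random subsample of the design | $K/n^{7/9}\to\infty$, necessary and sufficient | 3.4(b) |

For the third row, suppose $\kappa_j$ is the moved knot. With $r=1$, $k=j+1$ and all $l_i=1$, the difference in (3.6) has modulus $1/(6K)$. So $1/K=o(h^4)$ is necessary. It is sufficient by Lemma 9.5. Moving a single knot thus raises the required order of $K$ from $n^{1/9}$ to $n^{4/9}$.

## 8 Discussion

The limit distribution of a P-spline is free of the degree and the number of equally spaced knots exactly in the range (3.3). The design and the knots play different roles. The design needs only a density on the scale $h$, because the normal equations cancel its finer fluctuations from the bias. The knots must be regular to order $h^{2m}$, in the sense of (3.6), because the penalty treats them as if they were equally spaced.

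We have not treated boundary points or data-driven choices of $\lambda$. When $p\ge2m$ and $(p+1)/\lambda^{1/m}\to\infty$, we have shown that the variance is $o\{(nh)^{-1}\}$ but have not found its exact order. The variance reduction in Remark 3.1 concerns a fixed $\mu$ and is not a minimax statement.

## 9 Some Lemmas

The B-splines are nonnegative and sum to one on $[0,1]$. On each knot interval, the $p+1$ active ones form a basis of the polynomials of degree at most $p$. These facts and the next lemma are in de Boor (1978, Chapters IX–XI).

**Lemma 9.1.** *(a) (Marsden's identity.) For $0\le r\le p$, real $u$ and $t\in[0,1]$,*
$$(t-u)^r=\sum_k\bar e_r(\kappa_{k-p}-u,\dots,\kappa_{k-1}-u)B_k(t).$$
*(b) If $[\kappa_{k-p-1},\kappa_k]\subset[0,1]$, then $|\theta_k|\le C_p\sup_{[\kappa_{k-p-1},\kappa_k]}|S_\theta|$, where $C_p$ depends only on $p$.*

**Lemma 9.2.** *Let the knots be equally spaced, and let $U_0,U_1,\dots$ be independent and uniform on $[-1/2,1/2]$.*

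*(a) $B_k(t)=\mathrm P\{-1/2\le K(t-\xi_k)+\sum_{j=1}^pU_j<1/2\}$.*

*(b) If $q$ is a polynomial of degree at most $p$, then $\sum_kq(\xi_k)B_k(t)=\mathrm Eq(t+K^{-1}\sum_{j=0}^pU_j)$ on $[0,1]$.*

*(c) For $r\le p$, $S_\theta^{(r)}=K^r\sum_{k>r}(\Delta^r\theta_k)B^{[p-r]}_{k-r}$, where the superscript gives the degree. If $p\ge2m$, then $B_k^{[p-m]}\le C(p+1)^{-1/2}$.*

*Proof of Lemma 9.2:* These facts are classical; see Schoenberg (1946), and Curry and Schoenberg (1966) for Gaussian limits of B-splines. The value $B_k(t)$ is the density of $\sum_{j=0}^pU_j$ at $K(t-\xi_k)$, which gives (a). This density has Fourier transform $\{\sin(\omega/2)/(\omega/2)\}^{p+1}$, with zeros of order $p+1$ at the nonzero multiples of $2\pi$. Poisson summation then gives (b). Part (c) consists of the usual derivative formula and the inversion bound $\int|\sin(\omega/2)/(\omega/2)|^d\,d\omega\le Cd^{-1/2}$ for $d\ge2$. ∎

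**Lemma 9.3.** *Under (A)–(C), inequality (4.2) holds for all $\theta$ and all large $n$.*

*Proof of Lemma 9.3:* Let $v_{k_a}$ be a grid point closest to $a$. Let $P$ be the polynomial of degree less than $m$ with $P(v_k)=\theta_k$ for $k_a-m<k\le k_a$. Put $\pi_k=P(v_k)$ and $d=\theta-\pi$. Then $\nabla^md=\nabla^m\theta$, and $\nabla^rd_{k_a}=0$ for $r<m$. Hence
$$|\nabla^rd_k|\le L^{-1}\sum_j|\nabla^{r+1}d_j|,$$
where the sum is over $\min(k,k_a)<j\le\max(k,k_a)$. Use the Cauchy–Schwarz inequality for $r=m-1$, and then descend in $r$. This gives
$$|\nabla^rd_k|\le Ce^{|v_k-a|/4}\mathcal E_a(\theta)^{1/2},\qquad0\le r<m.\tag{9.1}$$
By (B), it follows that $|S_d(t)|\le Ce^{|z(t)-a|/4}\mathcal E_a(\theta)^{1/2}$.

It remains to bound $P$. For $A\ge1$, let $\|P\|$ be the largest modulus of a coefficient of $u\mapsto P(a+Au)$. There is $c_0>0$, depending only on $m$, such that $|P(a+jA)|\ge c_0\|P\|$ for some $j\in\{0,\dots,m-1\}$. Let $J=[a+jA,a+jA+1)$. For all real $y$,
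$$|P(a+jA+y)-P(a+jA)|\le C\|P\|(1+|y|)^m/A.$$
By (B), $|S_\pi(t)-P(a+jA)|\le C_1\|P\|/A$ whenever $z(t)\in J$, and $C_1$ does not depend on $A$. Fix $A\ge2C_1/c_0$. Then $|S_\pi(x_i)|\ge c_0\|P\|/2$ for all $z_i\in J$, so (C) gives
$$\|P\|^2\le\frac CN\sum_{z_i\in J}\{S_\theta(x_i)^2+S_d(x_i)^2\}\le C\mathcal E_a(\theta).$$
Since $|\nabla^r\pi_k|\le C\|P\|(1+|v_k-a|)^{m-1}$, this and (9.1) prove (4.2). ∎

**Lemma 9.4.** *Fix $d\ge1$ and $c_0>0$, and let $M_n\to\infty$ with $M_n\ge c_0K^d$. Suppose that on each interval $[j/K,(j+1)/K)$ meeting $[1/3,2/3]$, the function $P_n$ is a polynomial of degree $d$ whose leading coefficient has modulus at least $M_n$. Then $P_n$ does not converge pointwise on $[1/3,2/3]$ to a continuous function.*

*Proof of Lemma 9.4:* Replace $K$ by its largest multiple not exceeding $(M_n/c_0)^{1/d}$. We may thus assume $K\to\infty$. Suppose $P$ is a continuous limit, and fix $\varepsilon>0$. For large $n$, $P$ varies by at most $\varepsilon$ on each interval.

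By factorization, a polynomial as in the statement is within $2\varepsilon$ of a given constant on a set of measure at most $2d(2\varepsilon/c_0)^{1/d}/K$. So the set $\{t\in[1/3,2/3]:|P_n(t)-P(t)|\le\varepsilon\}$ has measure at most $2d(2\varepsilon/c_0)^{1/d}$. For small $\varepsilon$ this contradicts convergence in measure. ∎

**Lemma 9.5.** *Let $L\to\infty$.*

*(a) An array $\theta$ follows $\varphi$ if and only if, locally uniformly, $\theta_k=\theta'_k+o(h^{2m})$ for an array $\theta'$ with $K^j\Delta^j\theta'_k=\varphi^{(j)}(k/K)+o(1)$, $0\le j\le2m$.*

*(b) Linear combinations and products of such arrays follow the corresponding linear combinations and products of functions. A fixed shift of the index does not change the function followed.*

*Proof of Lemma 9.5:* Part (a) is a discrete form of the familiar link between moduli of smoothness and smooth approximation (DeVore and Lorentz, 1993, Chapter 6). The "if" part holds because $\Delta_{l_1}\cdots\Delta_{l_{2m}}$ is a sum of at most $L^{2m}$ shifts of $\Delta^{2m}$.

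Conversely, let $d_k=\theta_k-\varphi(k/K)$, $l=\lfloor L\rfloor$ and $(Md)_k=l^{-1}\sum_{j=0}^{l-1}d_{k-j}$. Then
$$I-M=l^{-1}\sum_{j=1}^{l-1}\Delta_j,\qquad\Delta M=l^{-1}\Delta_l .$$
Put $d'=d-(I-M^{2m})^{2m}d$. The polynomial $(1-y^{2m})^{2m}$ is divisible by $(1-y)^{2m}$, so $d-d'=o(h^{2m})$. The polynomial $1-(1-y^{2m})^{2m}$ is divisible by $y^{2m}$, so $\Delta^{2m}d'=o(h^{2m}/l^{2m})=o(K^{-2m})$.

Let $1\le j<2m$ and $J=\lfloor\varepsilon K\rfloor$, with $\varepsilon>0$ small enough for the compact set considered. Since $d'=o(1)$, we have $J^{-j}\Delta_J^jd'_k=o(K^{-j})$. This quantity is an average of the values $\Delta^jd'_{k-i}$, $0\le i\le jJ$. Each of them differs from $\Delta^jd'_k$ by at most $jJ\max|\Delta^{j+1}d'|$, the maximum being over a slightly larger compact set. Downward induction gives $\Delta^jd'=o(K^{-j})$. So $\theta'_k=\varphi(k/K)+d'_k$ has the required properties.

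Part (b) follows from (a) and the discrete Leibniz rule. ∎

## References

Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009), "Asymptotic properties of penalized spline estimators," *Biometrika*, 96, 529–544.

Combes, J.M. and Thomas, L. (1973), "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, 34, 251–270.

Curry, H.B. and Schoenberg, I.J. (1966), "On Pólya frequency functions IV: the fundamental spline functions and their limits," *J. Analyse Math.*, 17, 71–107.

de Boor, C. (1978), *A Practical Guide to Splines*, New York: Springer.

de Boor, C. and Fix, G.J. (1973), "Spline approximation by quasiinterpolants," *J. Approx. Theory*, 8, 19–45.

DeVore, R.A. and Lorentz, G.G. (1993), *Constructive Approximation*, Berlin: Springer.

Eilers, P.H.C. and Marx, B.D. (1996), "Flexible smoothing with B-splines and penalties," *Statist. Sci.*, 11, 89–121.

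Huang, J.Z. and Su, Y. (2021), "Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence," *Ann. Statist.*, 49, 3383–3407.

Komlós, J., Major, P. and Tusnády, G. (1975), "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, 32, 111–131. The result used above is the following.

> **Lemma 9.6.** *On a suitable probability space, the empirical distribution function $\mathbb U_M$ of $M$ independent uniform variables on $[0,1]$ and a Brownian bridge $\mathbb B_M$ satisfy*
> $$\sup_{0\le u\le1}\big|\sqrt M\{\mathbb U_M(u)-u\}-\mathbb B_M(u)\big|=O_P(\log M/\sqrt M).$$

Li, Y. and Ruppert, D. (2008), "On the asymptotics of penalized splines," *Biometrika*, 95, 415–436.

Li, Z. and Cao, J. (2022), "General P-splines for non-uniform B-splines," arXiv:2201.06808.

Nychka, D. (1995), "Splines as local smoothers," *Ann. Statist.*, 23, 1175–1197.

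Schoenberg, I.J. (1946), "Contributions to the problem of approximation of equidistant data by analytic functions, Part A," *Quart. Appl. Math.*, 4, 45–99.

Schwarz, K. and Krivobokova, T. (2016), "A unified framework for spline estimators," *Biometrika*, 103, 121–131.

Silverman, B.W. (1984), "Spline smoothing: the equivalent variable kernel method," *Ann. Statist.*, 12, 898–916.

Wang, X., Shen, J. and Ruppert, D. (2009), "Local asymptotics of P-spline smoothing," arXiv:0912.1824.

Wang, X., Shen, J. and Ruppert, D. (2011), "On the asymptotics of penalized spline smoothing," *Electron. J. Statist.*, 5, 1–17.

Xiao, L. (2019), "Asymptotic theory of penalized splines," *Electron. J. Statist.*, 13, 747–794.

Xiao, L., Li, Y., Apanasovich, T.V. and Ruppert, D. (2012), "Local asymptotics of P-splines," arXiv:1201.0708.
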